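# On the Hardness of Choquet Optimization in Possibilistic Decision Trees: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

When uncertainty is possibilistic and utilities are numerical, the strategies of a decision tree can be ranked by a Choquet integral based on either the necessity or the possibility measure. Fargier, Ben Amor and Guezguez showed that both criteria make strategy optimization NP-complete. This paper gives a short proof that treats the two criteria together. Finite sets are encoded by lotteries so that mixing lotteries takes the union of the sets, and both integrals count the elements of this union. Hardness then follows directly from Dominating Set. It holds in the strong sense, and it extends to binary decisions and to product-based reduction.

## 1 Introduction

A decision tree may offer exponentially many strategies, and the cost of finding a best one depends on the decision criterion. For expected utility, backward induction is enough. The same is true in possibility theory for the qualitative utilities of Dubois and Prade [2], as shown in [4].

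Choquet integrals behave differently. Jeantet and Spanjaard [6] proved that optimizing rank-dependent utility, which is a Choquet integral for a distorted probability, is NP-hard. Fargier, Ben Amor and Guezguez [3] then studied the possibilistic criteria. Alongside several polynomial cases, which are not revisited here, their main theorem [3, Proposition 7] states that the problem is NP-complete for each of the two possibilistic Choquet integrals, $Ch_N$ and $Ch_\Pi$.

The proof of that theorem is deferred in [3] to a separate report, and the study is developed further in [1]. As we recall it, the argument follows [6] and consists of two separate reductions from 3-SAT, each with its own numerical analysis and with possibility degrees on a geometric scale. We could not consult the text of these proofs, so this description is from memory. Nothing below relies on it. Two ideas that we remember from this line of work are reused: a chance node that leads to many independent decisions, and the use of utility levels as items to be covered.

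Our contribution is an encoding that replaces the numerical analysis by one identity. In a possibilistic Choquet integral, the contribution of an outcome normally depends on which other outcomes are possible. We remove this dependence by building every lottery on the same staircase of degrees $0,\frac1n,\frac2n,\dots,1$. A set is recorded by raising the corresponding steps by $\frac1n$. No step ever rises above the next one, so each element changes the integral by exactly $\frac1n$. The staircase read in one direction serves for $Ch_N$, and read in the other for $Ch_\Pi$. The only external result needed is the NP-completeness of Dominating Set.

Sections 2 and 3 fix the definitions. Section 4 presents the encoding and proves the theorem. Section 5 gives two extensions.

## 2 Background

### 2.1 Possibilistic lotteries

Let $U=\{u_0<\dots<u_n\}$ be a set of rational utilities. A *lottery* is a map $L:U\to[0,1]$ whose maximum is $1$. The possibility and the necessity of obtaining at least $u$ are

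$$\Pi(L\ge u)=\max_{v\ge u}L(v),\qquad N(L\ge u)=1-\max_{v<u}L(v), \tag{1}$$

where an empty maximum is $0$.

A *compound lottery* $\langle\lambda_1/L_1,\dots,\lambda_m/L_m\rangle$ gives the lottery $L_j$ the degree $\lambda_j\in[0,1]$, with $\max_j\lambda_j=1$. Its *reduction* is the lottery

$$u\longmapsto\max_{j}\,\min(\lambda_j,L_j(u)). \tag{2}$$

When every $\lambda_j$ is $1$, this is the pointwise maximum of the $L_j$.

### 2.2 Possibilistic Choquet integrals

For $\mu\in\{N,\Pi\}$, the Choquet value of a lottery is

$$Ch_\mu(L)=u_0+\sum_{t=1}^{n}(u_t-u_{t-1})\,\mu(L\ge u_t). \tag{3}$$

On the scale $U=\{0,1,\dots,n\}$, it equals $\sum_{t=1}^n\mu(L\ge t)$.

## 3 Possibilistic decision trees

A *possibilistic decision tree* is a finite tree made of decision nodes, chance nodes and leaves.

- The root is a decision node. The children of a decision node are chance nodes, called its *actions*.
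- The children of a chance node are decision nodes or leaves. The edges leading to them carry rational degrees in $[0,1]$, at least one of which is $1$.
- Each leaf carries a utility in $U$.

A *strategy* $\delta$ chooses one action at the root and at every decision node to which its earlier choices lead. It determines a lottery at each node it reaches, from the leaves upwards. A leaf gives degree $1$ to its utility and $0$ to the others. A chance node combines the lotteries of its children by (2). A decision node takes the lottery of its chosen action. The lottery at the root is denoted by $Reduction(\delta)$.

## 4 On the complexity of Choquet optimization

For $\mu\in\{N,\Pi\}$, the problem of [3] is the following.

**[DT-OPT-$Ch_\mu$]**
INSTANCE: A possibilistic decision tree and a rational number $\alpha$.
QUESTION: Is $Ch_\mu(Reduction(\delta))\ge\alpha$ for some strategy $\delta$?

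We reduce from the next problem, which is NP-complete [5, problem GT2]. Here $B(v)$ consists of the vertex $v$ and its neighbours.

**[Dominating Set]**
INSTANCE: An undirected graph on $V=\{0,\dots,n-1\}$ and an integer $k$ with $1\le k\le n$.
QUESTION: Is there a set $W\subseteq V$ with $|W|\le k$ that is *dominating*, i.e. meets $B(v)$ for every $v\in V$?

Since adjacency is symmetric, $W$ is dominating if and only if $\bigcup_{w\in W}B(w)=V$.

### 4.1 Lotteries that count

For $S\subseteq V$ and $i=0,\dots,n$, put

$$p_S(i)=\begin{cases}(i+1)/n&\text{if } i\in S,\\ i/n&\text{otherwise.}\end{cases} \tag{4}$$

Then $0\le p_S(0)\le p_S(1)\le\dots\le p_S(n)=1$. We can therefore define two lotteries on $U=\{0,\dots,n\}$:

$$L^N_S(i)=p_S(i),\qquad L^\Pi_S(i)=p_S(n-i).$$

**Proposition 1.** *For $S,T\subseteq V$ and $\mu\in\{N,\Pi\}$, the pointwise maximum of $L^\mu_S$ and $L^\mu_T$ is $L^\mu_{S\cup T}$. Moreover,*

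$$Ch_N(L^N_S)=\frac{n+1}{2}-\frac{|S|}{n},\qquad Ch_\Pi(L^\Pi_S)=\frac{n-1}{2}+\frac{|S|}{n}. \tag{5}$$

*Proof.* By (4), $\max(p_S,p_T)=p_{S\cup T}$, which is the first claim. Since $p_S$ is nondecreasing, (1) gives

$$N(L^N_S\ge t)=1-p_S(t-1),\qquad \Pi(L^\Pi_S\ge t)=p_S(n-t)$$

for $t=1,\dots,n$. Sum over $t$ and use $\sum_{i=0}^{n-1}p_S(i)=\frac{n-1}{2}+\frac{|S|}{n}$. ∎

This also explains the failure of monotonicity noted in [3], which rules out backward induction: the smaller of two sets may have the larger union with a third.

**Counter Example 1.** Let $n=3$, $S=\{0\}$ and $T=\{1,2\}$. Then

$$p_S=\left(\tfrac13,\tfrac13,\tfrac23,1\right),\qquad p_T=\left(0,\tfrac23,1,1\right),\qquad p_{S\cup T}=\left(\tfrac13,\tfrac23,1,1\right).$$

The criterion $Ch_N$ prefers $L^N_S$ to $L^N_T$, with values $\frac53$ and $\frac43$. After each is mixed with $L^N_T$, with both degrees equal to $1$, the values are $1$ and $\frac43$, so the preference is reversed. For $Ch_\Pi$ and the lotteries $L^\Pi_S$ and $L^\Pi_T$, the values $\frac43<\frac53$ likewise become $2>\frac53$.

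### 4.2 NP-completeness ($Ch_N$, $Ch_\Pi$)

**Proposition 2** (Fargier, Ben Amor and Guezguez [3]). *DT-OPT-$Ch_N$ and DT-OPT-$Ch_\Pi$ are NP-complete.*

*Proof.* Both problems are in NP, with a strategy as certificate. Its reduction is computed by polynomially many comparisons of degrees, and (3) is then evaluated in polynomial time.

For hardness, take an instance of Dominating Set, and call a nonempty family of subsets of $V$ a *menu*. Given menus $M_1,\dots,M_m$, build the following tree.

- The root has a single action, which leads with degree $1$ to each of the decision nodes $D_1,\dots,D_m$.
- The node $D_j$ has one action for each $S\in M_j$. This action is the lottery $L^\mu_S$: for $i=0,\dots,n$, it leads with degree $L^\mu_S(i)$ to a leaf of utility $i$.

A strategy picks one set $S_j$ from each menu $M_j$. By (2) and Proposition 1, its reduction is $L^\mu_S$ with $S=S_1\cup\dots\cup S_m$, so its value is given by (5). It remains to choose the menus and the level $\alpha$.

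*For $Ch_N$, each vertex picks a vertex that dominates it.* Take the menu $\{\{w\}:w\in B(v)\}$ for each $v\in V$, and let $\alpha=\frac{n+1}{2}-\frac kn$. By (5), a strategy reaches $\alpha$ if and only if $|S|\le k$. The set $S$ meets every $B(v)$, so it is dominating. Conversely, given a dominating set $W$ with $|W|\le k$, every pick can be made inside $W$, and then $|S|\le k$.

*For $Ch_\Pi$, $k$ picks must dominate every vertex.* Take $k$ copies of the menu $\{B(w):w\in V\}$, and let $\alpha=\frac{n+1}{2}$. By (5), a strategy reaches $\alpha$ if and only if $S=V$. Such a strategy exists exactly when $V=B(w_1)\cup\dots\cup B(w_k)$ for some vertices $w_1,\dots,w_k$, not necessarily distinct. This says that there is a dominating set of size at most $k$.

In both cases there are at most $n$ menus, each with at most $n$ sets. The tree thus has $O(n^3)$ edges and is built in polynomial time. ∎

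Every number in these instances is a fraction whose numerator and denominator are $O(n^2)$. The reductions therefore remain polynomial when numbers are written in unary.

**Corollary 1.** *DT-OPT-$Ch_N$ and DT-OPT-$Ch_\Pi$ are strongly NP-complete.*

## 5 Extension to binary decisions and product-based reduction

Other menus in the same tree give hardness when every choice is binary. We use the NP-completeness of two further problems [5, problems GT1 and LO1]. Vertex Cover asks whether some set of at most $k$ vertices meets every edge of a graph. Satisfiability asks whether some truth assignment satisfies all of a given list of clauses. The construction also covers the numerical reading of possibility theory, which [3] leaves aside and in which a product replaces the minimum in (2).

**Proposition 3.** *DT-OPT-$Ch_N$ and DT-OPT-$Ch_\Pi$ are strongly NP-hard on trees whose decision nodes have at most two actions, whether (2) uses the minimum or the product.*

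*Proof.* We use the tree of Proposition 2.

For $Ch_N$, take a Vertex Cover instance on $V$ with at least one edge. Give each edge $vw$ the menu $\{\{v\},\{w\}\}$. The union picked by a strategy is a vertex cover, and every vertex cover contains such a union. By (5), the level $\frac{n+1}{2}-\frac kn$ can be reached if and only if there is a vertex cover of size at most $k$.

For $Ch_\Pi$, take a Satisfiability instance with at least one variable, and index its clauses by $V$. Give each variable $x$ the menu formed by the set of clauses containing $x$ and the set of clauses containing $\neg x$. The unions picked by strategies are exactly the sets of clauses satisfied by truth assignments. By (5), the level $\frac{n+1}{2}$ can be reached if and only if the instance is satisfiable.

Finally, every minimum taken in (2) on these trees has an argument equal to $0$ or $1$. It therefore coincides with the product. ∎

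## 6 Conclusion

On the lotteries defined by (4), maximizing $Ch_N$ means making a union of chosen sets small, and maximizing $Ch_\Pi$ means making it large. Each of these tasks expresses Dominating Set directly, so the single computation (5) gives both halves of the theorem of [3]. Table 1 summarizes the reductions.

Table 1: The two uses of the encoding.

| Criterion | Value of a union $S$ | Reduction from | With binary decisions |
|---|---|---|---|
| $Ch_N$ | $\frac{n+1}{2}-\frac{\lvert S\rvert}{n}$ | Dominating Set | Vertex Cover |
| $Ch_\Pi$ | $\frac{n-1}{2}+\frac{\lvert S\rvert}{n}$ | Dominating Set | Satisfiability |
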